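\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\polar}{Polar}

\begin{document}
\title{On the Convergence of the Rotational Invariant $L_1$-Norm PCA\\ to Local Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rotational invariant $L_1$-norm PCA fits a $K$-dimensional subspace to data in $\RR^d$ by minimizing the sum of the unsquared distances. Neumayer, Nimmer, Setzer and Steidl proved that the iteration of Ding et al.\ for this model converges to a critical point under two assumptions: no iterate is an anchor point, i.e., a subspace through a data point, and some accumulation point is not an anchor point either. We remove the second assumption and show that the first one holds for almost every start. For arbitrary data and almost every start, the limit is not a strict saddle, whether smooth or nonsmooth. For generic data and almost every start, the unmodified iteration converges linearly to a strict local minimizer. This last statement holds for all data if and only if $K=d-1$.
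\end{abstract}

%----------------------------------------------
\section{Introduction}
%----------------------------------------------
Classical principal component analysis (PCA) approximates points $y_1,\ldots,y_N\in\RR^d$ by the $K$-dimensional subspace with the smallest sum of squared distances. Because of the squares, a few outliers can determine the result. A common remedy is to minimize
\begin{equation}\label{E}
E(L):=\sum_{i=1}^N E_i(L),\qquad E_i(L):=\dist(y_i,L),
\end{equation}
over all $K$-dimensional subspaces $L$. Ding et al.~\cite{Ding} called this model the rotational invariant $L_1$-norm PCA. Without smoothing, their reweighted power method acts on subspaces as
\begin{equation}\label{T}
L_{r+1}=T(L_r):=C_{L_r}L_r,\qquad C_L:=\sum_{i=1}^N\frac{y_iy_i^\tT}{E_i(L)}.
\end{equation}
On the \emph{anchor set} $\cA:=\{L: y_i\in L\text{ for some }i\}$, the function $E$ is not differentiable and $T$ is not defined. We call a sequence generated by \eqref{T} \emph{regular} if no iterate lies in $\cA$.

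Our starting point is the main result of Neumayer, Nimmer, Setzer and Steidl \cite[Theorem~5.6]{NNSS}: a regular sequence with an accumulation point outside $\cA$ converges to a critical point. They leave open what happens if all accumulation points are anchor points. For $K=1$ the anchor set is finite, and the same authors proved convergence to a critical point including this case \cite{NNSS2}. That argument follows Kuhn's analysis \cite{Kuhn} of the Weiszfeld algorithm, for which the starts leading to an anchor point were studied in \cite{CT,Brimberg}. For $K>1$, the anchor set consists of intersecting submanifolds of positive dimension, and many linearly dependent residuals may tend to zero at different speeds.

Other algorithms for \eqref{E} have been analyzed as well. Lerman and Maunu \cite{LM} solve a weighted PCA problem with truncated weights in each step, so that their stationarity result concerns a regularized function. Under conditions on inliers and outliers, the underlying subspace is recovered locally by geodesic gradient descent \cite{MZL} and globally by reweighting with dynamic smoothing \cite{LLMZ}. For $K=d-1$ the model is known as dual principal component pursuit and can be treated by a sequence of linear programs \cite{TV}. Recently, Luo, Wang and Liu \cite{LWL} proved Clarke stationarity of the accumulation points of a reweighting method for a related model. Avoidance of strict saddles from almost every start is known for smooth problems \cite{Lee}, for proximal methods \cite{DD} and for damped reweighting methods with separable regularizers \cite{Bai}. The usual tool is a center-stable manifold theorem. It does not apply directly to \eqref{T}, since $T$ has in general no differentiable extension to $\cA$.

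In this paper, we prove the following for the unmodified iteration \eqref{T}.
\begin{itemize}
\item For all data, every regular sequence has finite length and converges to a point at which all one-sided directional derivatives of $E$ are nonnegative (Theorem~\ref{thm:conv}).
\item For all data and almost every start, the sequence is regular and its limit is not a strict saddle. If the data lie outside a proper algebraic set, or if $K=d-1$, then the limit is a strict local minimizer and the convergence is linear (Theorem~\ref{thm:main}).
\item For each $K\le d-2$ there are data for which a set of starts of positive measure converges sublinearly to a point that is not a local minimizer (Theorem~\ref{thm:example}).
\end{itemize}
The case left open in \cite{NNSS} is not exceptional. For $K=d-1$, we show that the limit is an anchor point for almost every start.

Section~\ref{sec:prelim} fixes the notation and lists the results we quote. Optimality conditions and generic data are the subject of Section~\ref{sec:model}. Section~\ref{sec:alg} studies a single step of the iteration. Convergence of all regular sequences is proved in Section~\ref{sec:conv}, and Section~\ref{sec:saddle} determines which limits occur for almost every start.

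%----------------------------------------------
\section{Preliminaries on Grassmannians and Weighted Projections}\label{sec:prelim}
%----------------------------------------------
Throughout, $1\le K<d$, $m:=d-K$, and the vectors $y_i$ are nonzero and span $\RR^d$. The spanning assumption is no restriction, since all iterates after the start lie in the span of the data. We write $\|\cdot\|$ for the Euclidean and the Frobenius norm and $P_\cV$ for the orthogonal projection onto a subspace $\cV$. The letters $c,C$ denote positive constants which may change from line to line. They never depend on the iteration index $r$ or on the radius $\eta$ used below.

Let $S_{d,K}:=\{A\in\RR^{d,K}:A^\tT A=I_K\}$ be the Stiefel manifold and $G_{d,K}$ the Grassmannian of $K$-dimensional subspaces. We regard $E_i$, $E$ and $C_L$ also as functions of $A\in S_{d,K}$ through the range $L=\mathcal R(A)$. Thus $E_i(A)=\|P_A^\perp y_i\|$ with $P_A^\perp:=I_d-AA^\tT$. For $M\in\RR^{d,K}$ of full rank, $\polar(M):=M(M^\tT M)^{-1/2}$ is the point of $S_{d,K}$ closest to $M$. Null sets in $G_{d,K}$ refer to the rotation invariant measure, or equivalently to the Lebesgue measure in charts.

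The \emph{chart at} $\hat L\in G_{d,K}$ is defined as follows. Choose orthonormal coordinates with $\hat L=\RR^K\times\{0\}$, write $y_i=(a_i,b_i)\in\RR^K\times\RR^m$, and set $L(X):=\{(a,Xa):a\in\RR^K\}$ for $X\in\RR^{m,K}$. With $M_X:=(I_m+XX^\tT)^{-1/2}$, the rows of $M_X(-X\,|\,I_m)$ form an orthonormal basis of $L(X)^\perp$. Hence
\begin{equation}\label{chart}
E_i(X):=E_i(L(X))=\|M_X(b_i-Xa_i)\|.
\end{equation}

Besides the Tarski--Seidenberg principle, we use two facts on semi-algebraic sets, see \cite{BCR,DM}. The second one combines semi-algebraic choice with the Puiseux expansion.
\begin{itemize}
\item[S1)] A semi-algebraic null set in $\RR^n$ lies in the zero set of a nonzero polynomial.
\item[S2)] Let $\Sigma\subset(0,t_0)\times\RR^n$ be bounded and semi-algebraic, with a nonempty fiber over each $t\in(0,t_0)$. Then there are an integer $q\ge2$ and a curve $B$, analytic near $0$, such that $(s^q,B(s))\in\Sigma$ for all small $s>0$.
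\end{itemize}
The next lemma is due to Dikin, Stewart and Todd, see \cite{Stewart,FS}.

\begin{lemma}\label{lem:dikin}
Let $\cV\subset\RR^n$ be a subspace. For a positive definite diagonal matrix $D$, let $\Pi_D$ be the projection onto $\cV$ which is orthogonal with respect to $\langle D^{-1}\cdot,\cdot\rangle$. Then there is a constant $\chi$, depending only on $\cV$, such that $\|\Pi_D\xi\|\le\chi\|\xi\|$ for all $D$ and $\xi$.
\end{lemma}

For $e\in\cV$ we have $\langle D^{-1}e,\xi\rangle=\langle P_\cV D^{-1}e,\Pi_D\xi\rangle$ for all $\xi$, and therefore
\begin{equation}\label{dikin}
\|D^{-1}e\|\le\chi\,\|P_\cV D^{-1}e\|.
\end{equation}

%----------------------------------------------
\section{Model Analysis}\label{sec:model}
%----------------------------------------------
We describe the behavior of $E$ near a point $\hat L$ by two numbers. In the chart at $\hat L$, let
\[
\cK=\cK(\hat L):=\{i:b_i=0\},\qquad \cT:=\{Z\in\RR^{m,K}:Za_i=0\text{ for all }i\in\cK\}.
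\]
The space $\cT$ parametrizes the subspaces in the chart which contain all $y_i$, $i\in\cK$. We always split
\[
X=x+z,\qquad x\in\cT,\quad z\in\cT^\perp,
\]
and note that $c\|z\|\le\sum_{i\in\cK}\|Xa_i\|\le C\|z\|$. Define a matrix $\Gamma_0$ and symmetric operators $\cS,\cB$ on $\RR^{m,K}$ by
\[
\Gamma_0:=\sum_{j\notin\cK}\frac{b_ja_j^\tT}{\|b_j\|},\qquad
\cS Z:=\sum_{j\notin\cK}\frac{Za_ja_j^\tT}{\|b_j\|},\qquad
\cB Z:=\sum_{j\notin\cK}\Bigl(\frac{b_jb_j^\tT Z}{\|b_j\|}+\frac{\langle b_j,Za_j\rangle}{\|b_j\|^3}\,b_ja_j^\tT\Bigr).
\]

\begin{lemma}\label{lem:expansion}
The operator $\cB$ is positive definite, $\cS$ is positive definite on $\cT$, and
\begin{equation}\label{expansion}
E(X)=E(\hat L)+\sum_{i\in\cK}\|Xa_i\|-\langle\Gamma_0,X\rangle+\tfrac12\langle(\cS-\cB)X,X\rangle+O(\|X\|^3).
\end{equation}
\end{lemma}

\begin{proof}
If $\langle\cB Z,Z\rangle\le0$, then $Z^\tT b_j=0$ for all $j$. If $Z\in\cT$ and $\langle\cS Z,Z\rangle\le0$, then $Za_j=0$ for all $j$. In both cases $Z=0$, because the data span $\RR^d$. By \eqref{chart}, we have $E_i(X)=\|Xa_i\|+O(\|X\|^3)$ for $i\in\cK$, and
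\[
E_j(X)^2=\|b_j\|^2-2\langle b_j,Xa_j\rangle+\|Xa_j\|^2-\|X^\tT b_j\|^2+O(\|X\|^3)
\]
for $j\notin\cK$. Expanding the square roots gives \eqref{expansion}.
\end{proof}

We equip $\cT$ with the norm $|x|:=\langle\cS x,x\rangle^{1/2}$. The operator $J:=(P_\cT\cS|_\cT)^{-1}P_\cT\cB|_\cT$ is self-adjoint for the corresponding inner product and has positive eigenvalues. Set
\[
\mu(\hat L):=\inf\Bigl\{t\ge0:\langle\Gamma_0,Z\rangle\le t\sum_{i\in\cK}\|Za_i\|\text{ for all }Z\Bigr\}\in[0,\infty],\qquad \nu(\hat L):=\lambda_{\max}(J),
\]
with $\nu(\hat L):=0$ if $\cT=\{0\}$.

By \eqref{expansion}, all one-sided directional derivatives of $E$ at $\hat L$ are nonnegative if and only if $\mu\le1$, compare \cite[Lemma~6.2]{NNSS}. In this case we call $\hat L$ \emph{stationary}. Outside $\cA$, this means that the gradient vanishes. Further, $\mu<\infty$ holds if and only if $0$ is a critical point of the restriction $E|_\cT$, which is smooth near $0$. The Hessian of this restriction is positive semidefinite if and only if $\nu\le1$. A stationary point with $\nu>1$ is called a \emph{strict saddle}. Unlike in the notion of an active strict saddle in \cite{DD}, we do not require sharp growth of $E$ away from $\cT$. Every local minimizer satisfies $\max\{\mu,\nu\}\le1$.

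\begin{lemma}\label{lem:min}
\begin{enumerate}
\item If $\max\{\mu(\hat L),\nu(\hat L)\}<1$, then $\hat L$ is a strict local minimizer of $E$ on $G_{d,K}$.
\item If $K=d-1$ and $\nu(\hat L)\le1$, then $\cT=\{0\}$, i.e., $\hat L$ is spanned by data points.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By \eqref{expansion},
\[
E(X)-E(\hat L)\ge c(1-\mu)\|z\|+\tfrac12(1-\nu)|x|^2-C\|X\|\|z\|-C\|X\|^3,
\]
which is positive for small $X\neq0$.

2. For $m=1$ the $b_j$ are scalars, so that $\langle(\cS-\cB)Z,Z\rangle=-E(\hat L)\|Z\|^2$. Since $E(\hat L)>0$, this form is positive semidefinite on $\cT$ only if $\cT=\{0\}$.
\end{proof}

For generic data, the borderline values $\mu=1$ and $\nu=1$ do not occur. This is a transversality argument of the usual kind, cf.~\cite{DIL}.

\begin{lemma}\label{lem:generic}
For all $K<d\le N$ there is a nonzero polynomial $\mathfrak p$ on $\RR^{d,N}$ with the following property. If $\mathfrak p(y_1,\ldots,y_N)\ne0$, then $\mu\ne1$ and $\nu\ne1$ at every stationary point.
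\end{lemma}

\begin{proof}
The data for which the conclusion fails form a semi-algebraic set. By S1), it suffices to show that this set is null. We may assume that any $d$ of the $y_i$ are linearly independent, so that $\cK(L)$ has at most $K$ elements for every $L$. We treat each such index set $\cK$ separately.

Fix independent vectors $y_i$, $i\in\cK$, and let $\mathcal M$ be the manifold of all $L\in G_{d,K}$ containing them. Consider the open set of pairs $(L,(y_j)_{j\notin\cK})$ for which $L\in\mathcal M$, $\cK(L)=\cK$ and the data are as above. On this set, the differential of $E|_{\mathcal M}$ is a smooth section of the cotangent bundle of $\mathcal M$, depending on the parameters $y_j$. In the chart at $L$ it equals $-P_\cT\Gamma_0$. Since the $b_j$ span $\RR^m$, the linear map $(a_j)_{j\notin\cK}\mapsto\Gamma_0$ is onto. Hence the section is transversal to the zero section.

Apply Sard's theorem to the projection from its zero set to the parameters. It shows that, for almost all $(y_j)_{j\notin\cK}$, every critical point $L$ of $E|_{\mathcal M}$ with $\cK(L)=\cK$ is nondegenerate. These points satisfy $\nu\ne1$, and there are at most countably many of them.

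If $\cK=\emptyset$, they have $\mu=0$. Otherwise, multiply all $y_i$, $i\in\cK$, by $t>0$. This does not change $\mathcal M$, $E|_{\mathcal M}$ or $\nu$, and it divides $\mu$ by $t$. Thus $\mu=1$ occurs for at most countably many $t$. Fubini's theorem, with polar coordinates for $(y_i)_{i\in\cK}$, finishes the proof.
\end{proof}

%----------------------------------------------
\section{Minimization Algorithm}\label{sec:alg}
%----------------------------------------------
For $A\in S_{d,K}$ with $\mathcal R(A)\notin\cA$, let $S_A:=A^\tT C_AA$ and $H_A:=P_A^\perp C_AAS_A^{-1}$. Since $E_i\le\|y_i\|$, the eigenvalues of $C_A$ and $S_A$ have a positive lower bound independent of $A$. The scheme of Ding et al.\ and the gradient scheme analyzed in \cite{NNSS} are
\begin{equation}\label{schemes}
A_{r+1}=\polar(C_{A_r}A_r)\qquad\text{and}\qquad A_{r+1}=\polar(A_r+H_{A_r}).
\end{equation}
As $C_AA=(A+H_A)S_A$, the ranges $L_r=\mathcal R(A_r)$ obey \eqref{T} in both cases. Our results apply to the matrices of both schemes; for the first one, \cite{NNSS} gives convergence only of the ranges. We measure a step in the norm
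\[
\|H\|_A^2:=\langle HS_A,H\rangle=\sum_{i=1}^N\frac{\|HA^\tT y_i\|^2}{E_i(A)},\qquad\text{and set}\qquad\omega(A):=\|H_A\|_A .
\]

\begin{lemma}\label{lem:descent}
Let $A^+$ be obtained from $A$ by one of the schemes \eqref{schemes}. Then
\[
E(A)-E(A^+)\ge\tfrac12\omega(A)^2,\qquad\|A^+-A\|\le4\|H_A\|\le C\omega(A).
\]
\end{lemma}

\begin{proof}
Write $H=H_A$ and $S=S_A$. Since $(A+H)A^\tT y_i\in\mathcal R(A^+)$, we have
\[
E_i(A^+)\le\|P_A^\perp y_i-HA^\tT y_i\|\le\frac{E_i(A)^2+\|P_A^\perp y_i-HA^\tT y_i\|^2}{2E_i(A)}.
\]
Summation gives $E(A^+)\le E(A)-\langle P_A^\perp C_AA,H\rangle+\frac12\|H\|_A^2$. The first claim follows from $P_A^\perp C_AA=HS$.

The point $Q:=\polar(A+H)$ is at least as close to $A+H$ as $A$ is, so that $\|Q-A\|\le2\|H\|$. For the first scheme we argue as in the perturbation theory of polar factors \cite{Li}. We have $A+H=QB$ with $B=(I_K+H^\tT H)^{1/2}$. If $BS=OS'$ is the polar decomposition, then $\polar(C_AA)=QO$. From $S=B^{-1}OS'$ and $S'=SBO$ we obtain
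\[
(O-I_K)S'+S(O-I_K)=(I_K-B^{-1})O\,S'+S\,(I_K-B)O.
\]
Use an eigenbasis of $S$ on the left and one of $S'$ on the right. Then each entry of $O-I_K$ is a convex combination of the corresponding entries of $(I_K-B^{-1})O$ and $(I_K-B)O$. Hence $\|QO-Q\|\le\|I_K-B^{-1}\|+\|I_K-B\|\le2\|H\|$. Finally, $\|H\|\le C\omega(A)$ by the lower bound on $S$.
\end{proof}

In the chart at $\hat L$, the data points outside $\hat L$ enter the iteration through
\[
\Gamma(X,X'):=\sum_{j\notin\cK}\frac{(b_j-X'a_j)(a_j+X^\tT b_j)^\tT}{E_j(X)}.
\]
This function is analytic near $(0,0)$, with first order Taylor polynomial $\Gamma_0+\cB X-\cS X'$.

\begin{lemma}\label{lem:step}
\begin{enumerate}
\item Let $L(X)\notin\cA$. Then $T(L(X))=L(X^+)$ holds if and only if
\begin{equation}\label{step}
\sum_{i\in\cK}\frac{X^+a_ia_i^\tT}{E_i(X)}=\Gamma(X,X^+).
\end{equation}
In this case $P_\cT\Gamma(X,X^+)=0$.
\item Let $\eta>0$ be small, and let $(X,X^+)$ and $(\tilde X,\tilde X^+)$ be zeros of $P_\cT\Gamma$ whose components have norm at most $\eta$. Then the differences $\Delta X=\tilde X-X$ and $\Delta X^+=\tilde X^+-X^+$ satisfy
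\begin{equation}\label{tangential}
|\Delta x^+-J\Delta x|\le C\bigl(\|\Delta z\|+\|\Delta z^+\|+\eta|\Delta x|\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1. The equality $T(L(X))=L(X^+)$ means that $(-X^+\,|\,I_m)\,C_{L(X)}\binom{I_K}{X}=0$. Inserting the definition of $C_{L(X)}$ gives \eqref{step}. The left-hand side of \eqref{step} is orthogonal to $\cT$.

2. By the mean value theorem, $\|P_\cT(\cB\Delta X-\cS\Delta X^+)\|\le C\eta(\|\Delta X\|+\|\Delta X^+\|)$. This gives \eqref{tangential} with the additional term $C\eta|\Delta x^+|$, which can be absorbed for small $\eta$.
\end{proof}

\begin{lemma}\label{lem:null}
Preimages of null sets under $T\colon G_{d,K}\setminus\cA\to G_{d,K}$ are null sets. In particular, almost every start generates a regular sequence.
\end{lemma}

\begin{proof}
The map $T$ is real analytic. We show that each connected component of $G_{d,K}\setminus\cA$ contains a point where the differential of $T$ is invertible. Then $T$ is a local diffeomorphism outside a relatively closed null set, which implies the first claim. The second one follows because $\cA$ is a finite union of closed submanifolds of codimension $m$, and hence null.

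1. If $m\ge2$, then $G_{d,K}\setminus\cA$ is connected. Let $\hat L$ be a maximizer of $E$. By \eqref{expansion}, we have $\sum_{i\in\cK}\|Za_i\|\le\langle\Gamma_0,Z\rangle$ for all $Z$. Using this for $\pm Z$ gives $\cK=\emptyset$ and $\Gamma_0=0$. By \eqref{step}, $\hat L$ is a fixed point of $T$ with differential $\cS^{-1}\cB$, which is invertible by Lemma~\ref{lem:expansion}.

2. If $m=1$, a component consists of the hyperplanes $v^\perp$ with $v$ in an open cone $\mathcal C$, defined by prescribing the signs of all $\langle y_i,v\rangle$. Given $v'\in\mathcal C$, the function
\[
v\mapsto\tfrac12\|v\|^2-\sum_{i=1}^N|\langle y_i,v'\rangle|\log|\langle y_i,v\rangle|
\]
tends to $+\infty$ at the boundary of $\mathcal C$ and at infinity. It therefore has a minimizer $v\in\mathcal C$, and $v=\sum_iy_i\langle y_i,v'\rangle/|\langle y_i,v\rangle|$. Thus $v$ is a multiple of $C_{v^\perp}v'$, which means $T(v^\perp)=(v')^\perp$. So the image of the component contains an open set, and Sard's theorem provides the required point.
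\end{proof}

%----------------------------------------------
\section{Convergence Analysis}\label{sec:conv}
%----------------------------------------------
The proof in \cite{NNSS} bounds the gradient by a multiple of the step length, and such a bound fails near $\cA$. We use instead a {\L}ojasiewicz inequality for $\omega$ which holds up to the anchor set. The proof adapts an argument of Kurdyka \cite{Kurdyka}. A related scaled inequality was used by Chen and So \cite{CS} for Bregman gradient methods.

\begin{lemma}\label{lem:loj}
For every $\hat E\in\RR$ there are $c,t_0>0$ and $\theta\in(\frac12,1)$ such that $\omega(A)\ge c\,(E(A)-\hat E)^\theta$ whenever $\mathcal R(A)\notin\cA$ and $0<E(A)-\hat E<t_0$.
\end{lemma}

\begin{proof}
The sets $\Omega_t:=\{A\in S_{d,K}:\mathcal R(A)\notin\cA,\ E(A)=\hat E+t\}$ form a semi-algebraic family. Hence they are either empty for all small $t>0$, in which case nothing is to be shown, or nonempty for all small $t>0$. In the second case let $\psi(t):=\inf_{\Omega_t}\omega$. By S2), there are $q\ge2$ and a curve $B$, analytic near $0$, such that for small $s>0$,
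\[
B(s)\in\Omega_{s^q},\qquad\omega(B(s))\le\psi(s^q)+s^q.
\]
The residuals $\zeta_i(s):=P_{B(s)}^\perp y_i$ are analytic near $0$ and nonzero for small $s>0$. If $\zeta_i$ vanishes to order $l\ge1$ at $0$, then $\|\zeta_i'\|^2/\|\zeta_i\|=O(s^{l-2})$. If $\zeta_i(0)\neq0$, this quotient is bounded. Since $P_B^\perp\zeta_i'=-P_B^\perp B'B^\tT y_i$, we obtain
\[
\|P_B^\perp B'\|_B^2\le\sum_{i=1}^N\frac{\|\zeta_i'\|^2}{\|\zeta_i\|}\le\frac Cs .
\]
The Cauchy--Schwarz inequality for $\|\cdot\|_B$ now gives
\[
qs^{q-1}=\frac{\mathrm d}{\mathrm ds}E(B(s))=-\langle H_BS_B,P_B^\perp B'\rangle\le C\,\omega(B(s))\,s^{-1/2}.
\]
Thus $\psi(t)+t\ge ct^\theta$ with $\theta=1-\frac1{2q}$, and the claim follows since $t=o(t^\theta)$.
\end{proof}

Lemmas~\ref{lem:descent} and~\ref{lem:loj} will yield convergence, but they do not show that the limit is stationary. For this we need the asymptotics of the residuals which tend to zero. We consider the following setting, in which the superscript $r$ is an index.
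\begin{itemize}
\item[(H)] $\cV$ is a subspace of $(\RR^m)^n$, the vectors $e^r=(e_1^r,\ldots,e_n^r)\in\cV$ have nonzero blocks, and the quotients $u_i^r:=e_i^{r+1}/\|e_i^r\|$ are such that $\langle u^r,f\rangle$ converges for every $f\in\cV$.
\end{itemize}
Put $w_i^r:=\|e_i^r\|$, and let $D_r$ multiply the $i$-th block by $w_i^r$. Then $u^r=D_r^{-1}e^{r+1}$ is bounded by \eqref{dikin}, and $w_i^{r+1}=w_i^r\|u_i^r\|$. If $P_\cV u^r$ is constant, this recursion is Lawson's algorithm for Chebyshev approximation \cite{Lawson,Cline}. Here we need convergence of all blocks of $u^r$, and the perturbations $P_\cV u^r-\lim_sP_\cV u^s$ need not be summable.

\begin{lemma}\label{lem:zero}
Assume (H) and $\|e^{r+1}\|/\|e^r\|\to0$. Then $u^r\to0$.
\end{lemma}

\begin{proof}
By \eqref{dikin}, it suffices to show that $g:=\lim P_\cV u^r$ is zero. Suppose that $g\neq0$. Define $f^r\in\cV$ by $\langle D_r^{-1}f^r,f\rangle=\langle g,f\rangle$ for all $f\in\cV$, and put $\varepsilon_r:=\langle g,f^r\rangle>0$ and $g^r:=\varepsilon_rg/\|g\|^2$. The projection of $g^r$ onto $\cV\cap g^\perp$ with respect to $\langle D_r^{-1}\cdot,\cdot\rangle$ is $g^r-f^r$. Hence $\|f^r\|\le C\varepsilon_r$ by Lemma~\ref{lem:dikin}. For large $r$ it follows that
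\[
\langle g,e^{r+1}\rangle=\langle f^r,u^r\rangle=\varepsilon_r+\langle f^r,P_\cV u^r-g\rangle\ge\tfrac12\varepsilon_r,\qquad
\langle g,e^r\rangle=\langle f^r,D_r^{-1}e^r\rangle\le C\varepsilon_r .
\]
So $\langle g,e^r\rangle$ is eventually positive and decays at most geometrically. This contradicts the assumption.
\end{proof}

\begin{lemma}\label{lem:lawson}
Under (H), the sequence $u^r$ converges.
\end{lemma}

\begin{proof}
Let $M$ be a bound for all $\|u_i^r\|$ and put $v_i^r:=e_i^r/w_i^r$. Denote by $s_1^r\ge\dots\ge s_n^r$ the numbers $w_i^r$ in decreasing order, with ties broken by the index. We argue by induction on the following property.
\begin{itemize}
\item[$(P_k)$] There are $\ell_k>0$ and a finite set $F_k\subset\RR^m$ such that, for every $t\ge1$,
\[
\max\bigl\{\|u_i^r-\ell_kv_i^r\|+\dist(u_i^r,F_k):\ t^{-1}\le w_i^r/s_k^r\le t\bigr\}\to0\qquad(r\to\infty).
\]
\end{itemize}
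Suppose that $(P_1),\ldots,(P_k)$ hold for some $0\le k\le n$. We show that $u^r$ converges, or that $k<n$ and $(P_{k+1})$ holds. This proves the lemma. Let $U_r$ be the set of the first $k$ indices in the order at time $r$, and let $R_r$ be its complement.

\emph{1. The leading blocks.} There is $\varepsilon>0$ with $\|u_i^r\|\ge\varepsilon$ for $i\in U_r$ and large $r$. Hence $\varepsilon s_j^r\le s_j^{r+1}\le Ms_j^r$ for $j\le k$. If $i$ has position $j\le k$ at time $r$, then $w_i^{r+1}/s_j^{r+1}\in[\varepsilon/M,M/\varepsilon]$. Using $(P_j)$ at the times $r$ and $r+1$, together with $v_i^{r+1}=u_i^r/\|u_i^r\|$, we obtain
\begin{equation}\label{slow}
\max_{i\in U_r}\|u_i^{r+1}-u_i^r\|\to0.
\end{equation}
These blocks also approach a finite set. Therefore, if $U_r=U$ for all large $r$, then $u_i^r$ converges for each $i\in U$. This settles the case $k=n$, and we assume $k<n$ from now on.

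\emph{2. An almost monotone quantity.} For $i\in R_r$ let $p_i^r:=w_i^r/\sum_{j\in R_r}w_j^r$, and define
\[
\gamma_r:=\sum_{i\in R_r}p_i^r\langle v_i^r,u_i^r\rangle,\qquad
\sigma_r:=\sum_{i\in R_r}p_i^r\|u_i^r\|,\qquad
\beta_r:=\frac1{\sigma_r}\sum_{i\in R_r}p_i^r\|u_i^r\|^2 .
\]
Then $|\gamma_r|\le\sigma_r\le\beta_r\le M$ and
\begin{equation}\label{variance}
\sum_{i\in R_r}p_i^r\|u_i^r-\sigma_rv_i^r\|^2=\sigma_r(\beta_r+\sigma_r-2\gamma_r)\le2M(\beta_r-\gamma_r).
\end{equation}
For $k\ge1$ we note the following.
\begin{itemize}
\item[$(*)$] Along any subsequence on which $s_{k+1}^r/s_k^r$ is bounded away from zero, $\gamma_r$ and $\beta_r$ tend to $\ell_k$.
\end{itemize}
Indeed, for each $\delta>0$, property $(P_k)$ then applies to all $i\in R_r$ with $p_i^r\ge\delta$. Hence $\sum_{i\in R_r}p_i^r\|u_i^r-\ell_kv_i^r\|\to0$, which gives $(*)$.

We claim that
\begin{equation}\label{monotone}
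\gamma_{r+1}-\beta_r\to0.
\end{equation}
Consider first the times with $R_{r+1}=R_r$. For each of the finitely many index sets $R$, the restriction map $\cV\to(\RR^m)^R$ has a linear right inverse on its image. So there are bounded $f^r\in\cV$ with $f_i^r=e_i^{r+1}/\sum_{j\in R_r}w_j^{r+1}$ for $i\in R_r$. By (H) and \eqref{slow},
\[
\gamma_{r+1}-\beta_r=\langle f^r,u^{r+1}-u^r\rangle-\sum_{i\in U_r}\langle f_i^r,u_i^{r+1}-u_i^r\rangle\to0.
\]
At the other times we have $k\ge1$, and there are $i\in R_r\cap U_{r+1}$ and $j\in U_r\cap R_{r+1}$. Then
\[
Ms_{k+1}^r\ge w_i^{r+1}\ge s_k^{r+1}\ge\varepsilon s_k^r,\qquad
s_{k+1}^{r+1}\ge w_j^{r+1}\ge\varepsilon s_k^r\ge\tfrac\varepsilon Ms_k^{r+1}.
\]
By $(*)$, both $\beta_r$ and $\gamma_{r+1}$ tend to $\ell_k$ along these times. This proves \eqref{monotone}.

\emph{3. Finitely many limiting states.} Call a subsequence \emph{quiet} if along it $\beta_r-\gamma_r\to0$, the set $U_r=U$ is constant, and $u^r,v^r,p^r,\gamma_r$ have limits $u,v,p,\ell$. Then $\ell\ge0$. Put $I:=\{i\notin U:p_i>0\}$. By \eqref{variance}, we have $u_i=\ell v_i$ for $i\in I$.

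We show that the triple $(U,I,(u_i)_{i\in U})$ determines $\ell$ and $(u_i)_{i\in I}$. Since the image of the restriction map is closed, there is $f\in\cV$ with $f_i=p_iv_i$ for $i\notin U$. Let $u',\ell'$ belong to another quiet subsequence with the same triple. By (H),
\[
0=\langle f,u'-u\rangle=\sum_{i\in I}p_i\langle v_i,u_i'\rangle-\ell\le\ell'-\ell.
\]
By symmetry $\ell=\ell'$, and equality forces $u_i'=\ell v_i=u_i$ for $i\in I$.

There are only finitely many triples, because $u_i\in F_1\cup\dots\cup F_k$ for $i\in U$. So the values $\ell$ of all quiet subsequences form a finite set $\Lambda$, and their blocks $u_i$, $i\in I$, form a finite set $F$.

\emph{4. Convergence of $\gamma_r$.} If $\gamma_r$ does not converge, choose $t\notin\Lambda$ strictly between its lower and upper limit. There are infinitely many $r$ with $\gamma_r\ge t>\gamma_{r+1}$. Along these, \eqref{monotone} gives $t\le\gamma_r\le\beta_r\le t+o(1)$. We can extract a quiet subsequence with $\ell=t$, which is a contradiction. Hence $\gamma_r$ has a limit $\ell_{k+1}$. By \eqref{monotone}, $\beta_r$ and $\sigma_r$ have the same limit. In particular $\ell_{k+1}\ge0$, and every subsequence contains a quiet one.

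\emph{5. The case $\ell_{k+1}>0$.} We verify $(P_{k+1})$ with $F_{k+1}:=F\cup F_k$, where $F_0:=\emptyset$. It suffices to consider a fixed $i$ and a quiet subsequence with $t^{-1}\le w_i^r/s_{k+1}^r\le t$. If $i\notin U$, then $p_i\ge1/(tn)$, so that $u_i=\ell_{k+1}v_i\in F$. If $i\in U$, then $s_{k+1}^r\le s_k^r\le w_i^r\le ts_{k+1}^r$. In this case $\ell_{k+1}=\ell_k$ by $(*)$, and $(P_k)$ applies to $i$.

\emph{6. The case $\ell_{k+1}=0$.} If $R_{r+1}\ne R_r$ held infinitely often, then $\beta_r\to\ell_k>0$ along these times by Step~2. Hence $R_r=R$ for large $r$, and the blocks outside $R$ converge by Step~1. Consequently, $(e_i^r)_{i\in R}$ satisfies (H) for the restriction of $\cV$ to $R$. Moreover, $\sum_{i\in R}w_i^{r+1}/\sum_{i\in R}w_i^r=\sigma_r\to0$. Lemma~\ref{lem:zero} gives $u_i^r\to0$ for $i\in R$, so that $u^r$ converges.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $\{A_r\}_r$ be a regular sequence generated by one of the schemes \eqref{schemes}.
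\begin{enumerate}
\item We have $\sum_r\|A_{r+1}-A_r\|<\infty$, and the limit $\hat A$ satisfies $\|A_r-\hat A\|=O(r^{-\alpha})$ for some $\alpha>0$.
\item The subspace $\hat L=\mathcal R(\hat A)$ is stationary. More precisely, the limits
\[
\lambda_i:=\lim_{r\to\infty}\frac{E_i(A_{r+1})}{E_i(A_r)},\qquad i\in\cK(\hat L),
\]
exist, and $\mu(\hat L)=\max_i\lambda_i\le1$, where the empty maximum is $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Lemma~\ref{lem:descent}, $E(A_r)$ decreases to some $\hat E$. Let $\delta_r:=E(A_r)-\hat E$. If some $\delta_r$ vanishes, the sequence is constant from then on. Otherwise, concavity of $t^{1-\theta}$ and Lemmas~\ref{lem:descent} and~\ref{lem:loj} give for large $r$
\[
\delta_r^{1-\theta}-\delta_{r+1}^{1-\theta}\ge\tfrac12(1-\theta)\delta_r^{-\theta}\omega(A_r)^2\ge c\,\omega(A_r)\ge c\,\|A_{r+1}-A_r\|.
\]
Thus the length is finite and $\|A_r-\hat A\|\le C\delta_r^{1-\theta}$. Similarly, convexity of $t^{1-2\theta}$ gives
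\[
\delta_{r+1}^{1-2\theta}-\delta_r^{1-2\theta}\ge\tfrac12(2\theta-1)\delta_r^{-2\theta}\omega(A_r)^2\ge c,
\]
so that we can take $\alpha=(1-\theta)/(2\theta-1)$. This is the standard use of a {\L}ojasiewicz inequality, cf.~\cite{AB}.

2. For large $r$, write $L_r=L(X_r)$ in the chart at $\hat L$, so that $X_r\to0$. If $\cK=\emptyset$, then \eqref{step} yields $\Gamma_0=0$ and we are done. Otherwise let
\begin{equation}\label{V}
\cV:=\{(Za_i)_{i\in\cK}:Z\in\RR^{m,K}\},\qquad e^r:=(X_ra_i)_{i\in\cK},
\end{equation}
and $\bar u_i^r:=e_i^{r+1}/E_i(X_r)$. By \eqref{step}, we have for every $Z$
\[
\sum_{i\in\cK}\langle\bar u_i^r,Za_i\rangle=\langle\Gamma(X_r,X_{r+1}),Z\rangle\to\langle\Gamma_0,Z\rangle.
\]
By \eqref{dikin}, $\bar u^r$ is bounded. Since $E_i(X_r)/\|e_i^r\|\to1$, the quotients $u_i^r=e_i^{r+1}/\|e_i^r\|$ satisfy $u^r-\bar u^r\to0$. So (H) holds, and Lemma~\ref{lem:lawson} gives $u^r\to\hat u$ with
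\begin{equation}\label{multiplier}
\langle\Gamma_0,Z\rangle=\sum_{i\in\cK}\langle\hat u_i,Za_i\rangle\quad\text{for all }Z.
\end{equation}
In particular, $\lambda_i=\|\hat u_i\|$ exists, and $\lambda_i\le1$ because $e_i^r\to0$. Now \eqref{multiplier} shows that $\mu\le\lambda^*:=\max_i\lambda_i\le1$.

For the reverse inequality, assume $\lambda^*>0$ and let $(Za_i)_{i\in\cK}$ be an accumulation point of $e^r/\|e^r\|$. Since $\|e_i^r\|^{1/r}\to\lambda_i$, we have $Za_i=0$ if $\lambda_i<\lambda^*$. For the other indices, $Za_i$ is a nonnegative multiple of $\hat u_i$. Hence $\langle\Gamma_0,Z\rangle=\lambda^*\sum_{i\in\cK}\|Za_i\|>0$, and $\mu\ge\lambda^*$.
\end{proof}

\begin{corollary}\label{cor:hyper}
If $K=d-1$, then the limit of every regular sequence satisfies $\mu(\hat L)<1$.
\end{corollary}

\begin{proof}
We may assume $\cK\ne\emptyset$. For $m=1$ and small $X$, \eqref{chart} and \eqref{multiplier} give the identity
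\[
\sqrt{1+\|X\|^2}\;E(X)=E(\hat L)+\sum_{i\in\cK}\bigl(|Xa_i|-\hat u_iXa_i\bigr).
\]
Insert $X=X_r$. The terms with $\lambda_i=1$ vanish for large $r$, because $X_ra_i$ has the sign of $u_i^{r-1}$. The remaining terms decay geometrically. Since $E(X_r)\ge E(\hat L)>0$, also $\sqrt{1+\|X_r\|^2}-1$, and hence $X_r$, decays geometrically. Thus $\lambda_i=\lim_r|X_ra_i|^{1/r}<1$ for all $i\in\cK$.
\end{proof}

%----------------------------------------------
\section{Investigation of Saddle Points}\label{sec:saddle}
%----------------------------------------------
Since $T$ cannot be linearized at an anchor point, we compare two sequences directly and use an invariant cone, as in the proof of the stable manifold theorem. The main point is to find a norm in which differences of the vanishing residuals hardly grow. This norm depends on $r$, and its construction relies on the limits $\lambda_i$ from Theorem~\ref{thm:conv}.

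Let $\nu(\hat L)>1$ and $\lambda\in[0,1]^\cK$. Put $\cK_0:=\{i\in\cK:\lambda_i=0\}$ and $\cK_+:=\cK\setminus\cK_0$. Denote by $W_\eta(\hat L,\lambda)$ the Borel set of all starts of regular sequences $L(X_r)$, in the chart at $\hat L$, which satisfy for all $r\ge0$
\begin{equation}\label{W}
\|X_r\|<\eta,\qquad\Bigl|\frac{\rho_i^{r+1}}{\rho_i^r}-\lambda_i\Bigr|<\eta\quad(i\in\cK),\qquad\rho_i^r\le\rho_j^r\quad(i\in\cK_0,\ j\in\cK_+),
\end{equation}
where $\rho_i^r:=E_i(X_r)$.

\begin{lemma}\label{lem:saddle}
For sufficiently small $\eta>0$, the set $W_\eta(\hat L,\lambda)$ is null.
\end{lemma}

\begin{proof}
Let $Z\in\cT$ be an eigenvector of $J$ for the eigenvalue $\nu$. By Fubini's theorem, it suffices to show that each line in the chart parallel to $Z$ meets $W_\eta$ at most once. Suppose that two sequences $X_r$ and $\tilde X_r$ satisfy \eqref{W} and that $\tilde X_0-X_0$ is a nonzero multiple of $Z$. We use the notation \eqref{V}, mark quantities of the second sequence by a tilde and write $\Delta$ for differences. Note that $\Delta e^0=0$. If $\cK=\emptyset$, Steps 1 and 2 are void and $n_r=0$ below.

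\emph{1. The norms.} Let $\vartheta_r:=\min_{j\in\cK_+}\rho_j^r$, or $\vartheta_r:=\eta\max_j\|y_j\|$ if $\cK_+=\emptyset$. Put $\tau_i^r:=\rho_i^r$ for $i\in\cK_+$ and $\tau_i^r:=\vartheta_r$ for $i\in\cK_0$. Then $\max\{\rho_i^r,\vartheta_r\}\le\tau_i^r\le C\eta$. For $\xi\in(\RR^m)^\cK$ define
\[
\|\xi\|_r^2:=\sum_{i\in\cK}\frac{\|\xi_i\|^2}{\tau_i^r},\qquad[\xi]_r^2:=\sum_{i\in\cK}\frac{\|\xi_i\|^2}{\rho_i^r},
\]
and let $\Pi_r$ be the projection onto $\cV$ which is orthogonal for $[\,\cdot\,]_r$. Split $\xi=\xi_++\xi_0$ according to $\cK=\cK_+\cup\cK_0$. Then
\[
\|\Pi_r\xi_+\|_r\le[\Pi_r\xi_+]_r\le[\xi_+]_r=\|\xi_+\|_r,
\]
and Lemma~\ref{lem:dikin} gives $\|\Pi_r\xi_0\|_r\le\vartheta_r^{-1/2}\chi\|\xi_0\|=\chi\|\xi_0\|_r$. Therefore
\begin{equation}\label{proj}
\|\Pi_r\xi\|_r\le\|\xi_+\|_r+\chi\|\xi_0\|_r .
\end{equation}
Set $n_0:=0$ and $n_r:=\|\Delta e^r\|_{r-1}$ for $r\ge1$. Then
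\begin{equation}\label{z}
\|\Delta z_r\|\le C\|\Delta e^r\|\le C\sqrt\eta\,n_r .
\end{equation}

\emph{2. The vanishing residuals.} Fix $r$ and let $\xi_i:=\tilde u_i\,\Delta\rho_i^r$ with $\tilde u_i:=\tilde e_i^{r+1}/\tilde\rho_i^r$. Then
\[
\frac{\tilde e_i^{r+1}}{\tilde\rho_i^r}-\frac{e_i^{r+1}}{\rho_i^r}=\frac{\Delta e_i^{r+1}-\xi_i}{\rho_i^r}.
\]
The vector $h:=\Delta e^{r+1}-\Pi_r\xi\in\cV$ can be written as $(Z'a_i)_{i\in\cK}$ with $\|Z'\|\le C\|h\|\le C\sqrt\eta\,[h]_r$. We subtract the equations \eqref{step} of the two sequences and take the inner product with $Z'$. This yields
\[
[h]_r^2=\sum_{i\in\cK}\frac{\langle\Delta e_i^{r+1}-\xi_i,h_i\rangle}{\rho_i^r}=\bigl\langle\Gamma(\tilde X_r,\tilde X_{r+1})-\Gamma(X_r,X_{r+1}),Z'\bigr\rangle,
\]
so that $\|h\|_r\le[h]_r\le C\sqrt\eta\,(\|\Delta X_r\|+\|\Delta X_{r+1}\|)$.

Next we estimate $\xi$. The matrix $M_X$ has spectral norm at most $1$ and depends smoothly on $X$. Hence \eqref{chart} gives
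\[
|\Delta\rho_i^r|\le\|\Delta e_i^r\|+C\rho_i^r\|\Delta X_r\|.
\]
By \eqref{chart} and \eqref{W}, we have $\|\tilde u_i\|\le\lambda_i+C\eta$, and $\vartheta_{r-1}\le C\vartheta_r$ for $r\geq1$ and small $\eta$. Using $\lambda_i\le1$, we obtain for $r\ge1$
\[
\|\tilde u_i\|^2\frac{\tau_i^{r-1}}{\tau_i^r}\le\frac{(\lambda_i+C\eta)^2}{\lambda_i-\eta}\le1+C\eta\quad(i\in\cK_+),\qquad
\|\tilde u_i\|^2\frac{\tau_i^{r-1}}{\tau_i^r}\le C\eta^2\quad(i\in\cK_0).
\]
Together with $(\rho_i^r)^2/\tau_i^r\le C\eta$ and $\Delta e^0=0$, this shows for all $r\ge0$ that
\[
\|\xi_+\|_r\le(1+C\eta)n_r+C\sqrt\eta\,\|\Delta X_r\|,\qquad\|\xi_0\|_r\le C\eta\,n_r+C\sqrt\eta\,\|\Delta X_r\|.
\]
Since $\Delta e^{r+1}=\Pi_r\xi+h$, we conclude from \eqref{proj} that
\begin{equation}\label{normal}
n_{r+1}\le(1+C\eta)\,n_r+C\sqrt\eta\,\bigl(\|\Delta X_r\|+\|\Delta X_{r+1}\|\bigr).
\end{equation}

\emph{3. The cone.} Split $\Delta x_r$ into its components for the eigenvalues of $J$ in $(1,\infty)$ and in $(0,1]$. Let $p_r$ be the norm $|\cdot|$ of the first component, and let $q_r$ be $n_r$ plus the norm of the second one. Let $\kappa$ be the smallest eigenvalue of $J$ above $1$. For small $\eta$, the estimates \eqref{tangential}, \eqref{z} and \eqref{normal} first give $p_{r+1}+q_{r+1}\le C(p_r+q_r)$, and then
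\[
p_{r+1}\ge\kappa p_r-C\sqrt\eta\,(p_r+q_r),\qquad q_{r+1}\le q_r+C\sqrt\eta\,(p_r+q_r).
\]
Choose $\eta$ so small that $4C\sqrt\eta\le\kappa-1$. Then $q_r\le p_r$ implies $q_{r+1}\le\frac{1+\kappa}2p_r\le p_{r+1}$. Since $q_0=0<p_0$, it follows that $p_r\to\infty$. This contradicts $\|\Delta X_r\|<2\eta$.
\end{proof}

We can now prove the main result. The polynomial $\mathfrak p$ is the one from Lemma~\ref{lem:generic}.

\begin{theorem}\label{thm:main}
Let $1\le K<d$, and let $y_1,\ldots,y_N$ be any nonzero vectors spanning $\RR^d$. For almost every start $L_0=\mathcal R(A_0)$, both schemes \eqref{schemes} have the following properties.
\begin{enumerate}
\item The sequence $\{A_r\}_r$ is regular and converges with finite length to some $\hat A$. The subspace $\hat L=\mathcal R(\hat A)$ is stationary and is not a strict saddle.
\item If $K=d-1$ or $\mathfrak p(y_1,\ldots,y_N)\ne0$, then $\hat L$ is a strict local minimizer of $E$ on $G_{d,K}$, and
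\[
\limsup_{r\to\infty}\|A_r-\hat A\|^{1/r}\le\max\{\mu(\hat L),\nu(\hat L)\}<1.
\]
\item If $K=d-1$, then $\hat L$ is spanned by data points.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Lemma~\ref{lem:null} and Theorem~\ref{thm:conv}, it remains to exclude $\nu(\hat L)>1$. Fix one of the finitely many pairs of index sets $\cK_0\subset\cK$. Let $\Theta$ be the set of all $(\hat L,\lambda)\in G_{d,K}\times[0,1]^\cK$ with $\cK(\hat L)=\cK$, $\nu(\hat L)>1$ and $\{i:\lambda_i=0\}=\cK_0$. For each element of $\Theta$, choose $\eta$ by Lemma~\ref{lem:saddle} and consider its open neighborhood
\[
\{L(X):\|X\|<\eta\}\times\{\lambda':|\lambda_i'-\lambda_i|<\eta\text{ for all }i\in\cK\}.
\]
Countably many of these neighborhoods cover $\Theta$. The union $W$ of the corresponding sets $W_\eta(\hat L,\lambda)$ is null.

Suppose that the limit of a regular sequence, together with its ratios from Theorem~\ref{thm:conv}, belongs to $\Theta$. This pair lies in one of the selected neighborhoods, so the first two conditions in \eqref{W} hold for large $r$. The third one holds as well, since the ratios tend to zero exactly for the indices in $\cK_0$. Hence the start lies in $\bigcup_{r\ge0}T^{-r}(W)$, which is null by Lemma~\ref{lem:null}.

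2. and 3. By the first part, $\max\{\mu,\nu\}\le1$. If $\mathfrak p(y_1,\ldots,y_N)\neq0$, this inequality is strict by Lemma~\ref{lem:generic}. If $K=d-1$, then $\mu<1$ by Corollary~\ref{cor:hyper}, while Lemma~\ref{lem:min} gives $\nu=0$ and the third assertion. In both cases $\hat L$ is a strict local minimizer by Lemma~\ref{lem:min}.

For the rate, write $L_r=L(x_r+z_r)$. Theorem~\ref{thm:conv} gives $\limsup_r\|z_r\|^{1/r}\le\mu$. Since $P_\cT\Gamma_0=0$, we can apply \eqref{tangential} to $(0,0)$ and $(X_r,X_{r+1})$ and get
\[
|x_{r+1}|\le(\nu+o(1))|x_r|+C(\|z_r\|+\|z_{r+1}\|).
\]
Thus $\limsup_r\|X_r\|^{1/r}\le\max\{\mu,\nu\}$. The singular values of $H_{A_r}$ are the tangents of the principal angles between $L_r$ and $L_{r+1}$. So $\|H_{A_r}\|\le C(\|X_r\|+\|X_{r+1}\|)$ for large $r$, and the claim follows from $\|A_r-\hat A\|\le4\sum_{s\ge r}\|H_{A_s}\|$.
\end{proof}

The genericity assumption in the second part cannot be dropped for any $K\neq d-1$.

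\begin{theorem}\label{thm:example}
Let $1\le K\le d-2$. There are $d$ data points spanning $\RR^d$, a subspace $\hat L$ which is not a local minimizer of $E$, and a nonempty open subset of $G_{d,K}$ such that almost every start in this subset generates a regular sequence converging to $\hat L$. The distance from $L_r$ to $\hat L$ is of exact order $1/r$.
\end{theorem}

\begin{proof}
Let $\hat L=\RR^K\times\{0\}$, and denote the unit vectors of $\RR^K$ and $\RR^m$ by $\epsilon_k$ and $\phi_l$. Take the data
\[
(25\epsilon_1,\,15\phi_1\pm20\phi_2),\quad(-30\epsilon_1,\,14\phi_1),\quad(\epsilon_k,0)\ \ (2\le k\le K),\quad(0,\phi_l)\ \ (3\le l\le m).
\]
Then $\Gamma_0=0$ and $\cT=\{v\epsilon_1^\tT:v\in\RR^m\}$. In the coordinates $v$, we find $\cS=\frac{800}7I_m$ and $\cB=\mathrm{diag}(\frac{800}7,64,1,\ldots,1)$. Hence $J$ fixes $Z:=\phi_1\epsilon_1^\tT$ and has norm $\frac{14}{25}$ on $\cT\cap Z^\perp$. For small $t$,
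\[
E(tZ)=\frac{10\sqrt{25-30t+41t^2}+14+30t}{\sqrt{1+t^2}}+m-2=E(\hat L)+\tfrac{96}5t^3+O(t^4),
\]
so that $\hat L$ is not a local minimizer. Further, $\Gamma(tZ,t'Z)=\sqrt{1+t^2}\,h(t,t')Z$ with
\[
h(t,t')=\frac{10(3-5t')(5+3t)}{\sqrt{25-30t+41t^2}}+\frac{(14+30t')(14t-30)}{14+30t}.
\]
This function is affine in $t'$, with $h(t,t)=-\frac{288}5t^2+O(t^3)$ and $\partial_{t'}h(0,0)=-\frac{800}7$. It therefore vanishes at $t'=\varphi(t)=t-\frac{63}{125}t^2+O(t^3)$.

Let $X$ be small with $L(X)\notin\cA$. Equation \eqref{step} has the form $X^+Q=\Gamma(X,0)$ with
\[
Q=\tfrac{800}7\epsilon_1\epsilon_1^\tT+\sum_{k=2}^K\frac{\epsilon_k\epsilon_k^\tT}{\|M_XX\epsilon_k\|}+O(\|X\|).
\]
The matrix $Q$ has a uniformly bounded inverse. So $T(L(X))=L(X^+)$ with $\|X^+\|\le C\|X\|$. Multiplying \eqref{step} by $\epsilon_k$, $k\ge2$, then gives $\|z^+\|\le C\|X\|\|z\|$.

Now consider the open set
\[
\mathcal U:=\{tZ+x'+z:\ 0<t<\delta,\ x'\in\cT\cap Z^\perp,\ z\in\cT^\perp,\ \|x'\|<t^3,\ \|z\|<t^4\}.
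\]
For a non-anchor point $X\in\mathcal U$, we have $\|z^+\|=O(t^5)$. Applying \eqref{tangential} to $(tZ,\varphi(t)Z)$ and $(X,X^+)$ with $\eta=O(t)$ yields $x^+=\varphi(t)Z+Jx'+O(t^4)$. Thus
\[
t^+=t-\tfrac{63}{125}t^2+O(t^3),\qquad\|(x')^+\|\le\tfrac{14}{25}t^3+O(t^4),
\]
and $X^+\in\mathcal U$ if $\delta$ is small. By Lemma~\ref{lem:null}, almost every start in $\mathcal U$ generates a regular sequence. Along it, $t_r$ decreases to $0$ and $1/t_{r+1}-1/t_r\to\frac{63}{125}$, which gives the order $1/r$.
\end{proof}

In summary, if the data and the start are drawn from a joint density, then the iteration almost surely never meets the anchor set and converges linearly to a strict local minimizer. Neither smoothing nor a special step at anchor points is needed. For hyperplanes, and only for them, a random start suffices for every data set. The rates are asymptotic, and we make no claim that the limit is a global minimizer.

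\begin{thebibliography}{99}\small
\bibitem{AB} H.~Attouch and J.~Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.}, 116:5--16, 2009.
\bibitem{Bai} L.~Bai, Y.~Hu, H.~Wang, and X.~Yang. Avoiding strict saddle points of nonconvex regularized problems. arXiv:2401.09274, 2024.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Brimberg} J.~Brimberg. Further notes on convergence of the Weiszfeld algorithm. \emph{Yugosl. J. Oper. Res.}, 13:199--206, 2003.
\bibitem{CT} R.~Chandrasekaran and A.~Tamir. Open questions concerning Weiszfeld's algorithm for the Fermat--Weber location problem. \emph{Math. Program.}, 44:293--295, 1989.
\bibitem{CS} H.~Chen and A.~M.-C.~So. On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035, 2026.
\bibitem{Cline} A.~K.~Cline. Rate of convergence of Lawson's algorithm. \emph{Math. Comp.}, 26:167--176, 1972.
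\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. \emph{Found. Comput. Math.}, 22:561--606, 2022.
\bibitem{Ding} C.~Ding, D.~Zhou, X.~He, and H.~Zha. $R_1$-PCA: rotational invariant $L_1$-norm principal component analysis for robust subspace factorization. In \emph{Proc. ICML}, pages 281--288, 2006.
\bibitem{DM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.
\bibitem{DIL} D.~Drusvyatskiy, A.~D.~Ioffe, and A.~S.~Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.}, 26:513--534, 2016.
\bibitem{FS} A.~Forsgren and G.~Sporre. On weighted linear least-squares problems related to interior methods for convex quadratic programming. \emph{SIAM J. Matrix Anal. Appl.}, 23:42--56, 2001.
\bibitem{Kuhn} H.~W.~Kuhn. A note on Fermat's problem. \emph{Math. Program.}, 4:98--107, 1973.
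\bibitem{Kurdyka} K.~Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48:769--783, 1998.
\bibitem{Lawson} C.~L.~Lawson. \emph{Contributions to the Theory of Linear Least Maximum Approximation}. PhD thesis, UCLA, 1961.
\bibitem{Lee} J.~D.~Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I.~Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176:311--337, 2019.
\bibitem{LLMZ} G.~Lerman, K.~Li, T.~Maunu, and T.~Zhang. Global convergence of iteratively reweighted least squares for robust subspace recovery. arXiv:2506.20533, 2025.
\bibitem{LM} G.~Lerman and T.~Maunu. Fast, robust and non-convex subspace recovery. \emph{Inf. Inference}, 7:277--336, 2018.
\bibitem{Li} R.-C.~Li. Relative perturbation bounds for the unitary polar factor. \emph{BIT}, 37:67--75, 1997.
\bibitem{LWL} Z.~Luo, L.~Wang, and X.~Liu. Infinity-Wasserstein distributionally robust principal component analysis: exact reformulation, finite-sample guarantee, and efficient algorithm. arXiv:2611.23877, 2026.
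\bibitem{MZL} T.~Maunu, T.~Zhang, and G.~Lerman. A well-tempered landscape for non-convex robust subspace recovery. \emph{J. Mach. Learn. Res.}, 20(37):1--59, 2019.
\bibitem{NNSS} S.~Neumayer, M.~Nimmer, S.~Setzer, and G.~Steidl. On the rotational invariant $L_1$-norm PCA. arXiv:1902.03840, 2019.
\bibitem{NNSS2} S.~Neumayer, M.~Nimmer, S.~Setzer, and G.~Steidl. On the robust PCA and Weiszfeld's algorithm. arXiv:1902.04292, 2019.
\bibitem{Stewart} G.~W.~Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra Appl.}, 112:189--193, 1989.
\bibitem{TV} M.~C.~Tsakiris and R.~Vidal. Dual principal component pursuit. \emph{J. Mach. Learn. Res.}, 19(18):1--50, 2018.
\end{thebibliography}
\end{document}
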